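# Derandomization from all initial states in finite-horizon continuous-time Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider denumerable continuous-time Markov decision processes on a finite horizon, under the drift conditions of Guo, Huang and Huang (2015). We ask whether a randomized Markov policy can be replaced by one deterministic Markov policy that earns exactly the same expected reward from every initial state. We first identify the transition functions for which this is possible whatever the rewards and action sets. If the policy induces a time-homogeneous irreducible birth–death process, the criterion holds if and only if that process comes down from infinity, and so it requires unbounded rates. We then treat time-dependent birth–death rates of polynomial growth, with death rates bounded away from zero, under a downward drift condition that is sharp up to a logarithm. This result covers all Markov policies when there are no births, and almost everywhere continuous policies when the data are continuous in time and the action sets are time-independent. In a controlled population with an additional death rate $\kappa i^\gamma$, the threshold is $\gamma=1$.

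## 1. Introduction

A basic task in the theory of continuous-time Markov decision processes (CTMDPs) is to decide which policies can be discarded without loss. On a finite horizon, optimal Markov policies were obtained for bounded transition rates by Miller [14], Pliska [17] and Yushkevich [19]. Guo, Huang and Huang [10] allowed unbounded, time-dependent rates. Under drift and continuity–compactness conditions, they showed that the largest value vector $(V^*(0,i))_{i\in S}$ is attained by a single deterministic Markov policy.

Here we ask the same of every value vector. Given a randomized Markov policy $\pi$, is there a deterministic Markov policy $f$ such that

$$V_f(0,i)=V_\pi(0,i)\quad\text{for all } i\in S\,? \tag{1.1}$$

If so, $f$ can replace $\pi$ in any problem whose objective and constraints depend on the returns from the different initial states, for instance when these returns are prescribed or must not differ too much.

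The closest results known to us impose finitely many equalities. Dvoretzky, Wald and Wolfowitz [5] removed randomization from one-step problems with finitely many nonatomic distributions. Feinberg and Piunovskiy [7], [8] treated atomless discrete-time models with one initial distribution and finitely many criteria; see also Dufour and Prieto-Rumeau [4]. In continuous time, Feinberg, Mandava and Shiryaev [9] reduced history-dependent policies to randomized Markov ones for a fixed initial distribution. Bang-bang theorems for finite-dimensional control systems are also related [3], although they can fail for bilinear systems [18].

Problem (1.1) has two further difficulties. It consists of infinitely many equations, for which Lyapunov's convexity theorem fails in general, and these equations are nonlinear in the policy. We find that the answer depends on how fast the process returns from distant states. All our results assume the drift conditions of [10], and none needs compact action sets.

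First, we show that (1.1) is solvable whenever the functions $t\mapsto \mathbb P^\pi_j(x_t=i)$, $j\in S$, form for each $i$ a thin family in the sense of Kingman and Robertson [11]. No weaker condition on the transition function suffices for all rewards and action sets; see Theorem 4.1.

Second, we decide this condition when the rates under $\pi$ are time-independent and either bounded or reversible. For an irreducible birth–death process, it says exactly that the process comes down from infinity. If the process does not, and only one state offers a choice of actions, then the values at time $0$ determine the values at all later times. See Theorem 4.2 and Corollary 4.1.

Third, we consider birth–death rates that are merely measurable in time, where spectral theory is unavailable. We assume polynomial growth, death rates bounded away from zero, and a downward drift $\theta_n$ with $\sum(\log n)/\theta_n<\infty$. Under these conditions we prove a Müntz-type theorem (Theorem 3.1). It solves (1.1) for all Markov policies of a pure death model and, under continuity in time, for models with births (Theorem 4.3).

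Finally, we show that (1.1) can be unsolvable in the birth–death system of [10, Example 5.1]. For policies and rewards continuous in time, it becomes solvable once a competition term $\kappa i^\gamma$ with $\kappa>0$ and $\gamma>1$ is added to the death rate.

Section 2 states the problem and Section 3 develops the analytic tools. The main results are proved in Section 4 and applied in Section 5.

## 2. The derandomization problem

**Notation.** We fix $T>0$ and put $I:=[0,T]$. Lebesgue measure is denoted by $|\cdot|$, and the supremum norm of a function by $\|\cdot\|$. A prime on a function of $t$ denotes its time derivative.

The model consists of a denumerable state space $S$, a Borel action space $A$, nonempty action sets $A(t,i)$ with Borel graph, Borel reward rates $r(t,i,a)$, a terminal reward $g(i)$, and Borel conservative transition rates $q(j\mid t,i,a)$ with
$$q^*(i):=\sup_{t,a}|q(i\mid t,i,a)|<\infty .$$
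The following form of [10, Assumptions 3.1 and 3.2] is in force throughout.

**Assumption 2.1.** There are functions $\omega,\bar\omega\ge1$ on $S$ and a constant $c>0$ such that, for all admissible $(t,i,a)$:

(i) $\sum_j q(j\mid t,i,a)\omega(j)\le c\,\omega(i)$ and $\sum_j q(j\mid t,i,a)\bar\omega(j)\le c\,\bar\omega(i)$;

(ii) $|r(t,i,a)|+|g(i)|\le c\,\omega(i)$ and $q^*(i)\omega(i)\le c\,\bar\omega(i)$;

(iii) there are sets $S_m\uparrow S$ with $\sup_{S_m}q^*<\infty$ and $\inf_{S\setminus S_m}\omega\to\infty$.

A randomized Markov policy is a universally measurable kernel $\pi_t(da\mid i)$ concentrated on $A(t,i)$. It is deterministic if $\pi_t(\cdot\mid i)$ is the Dirac measure at a point $f(t,i)$. Writing $\pi_t$ in place of $a$ means integrating against $\pi_t(da\mid i)$. Let
$$V_\pi(t,i):=\mathbb E^\pi_{t,i}\Big[\int_t^T r(s,x_s,\pi_s)\,ds+g(x_T)\Big],$$
$$H_\varphi(t,i,a):=r(t,i,a)+\sum_j\varphi(t,j)q(j\mid t,i,a).$$
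We omit the starting time from $\mathbb P^\pi_{t,i}$ and $\mathbb E^\pi_{t,i}$ when it is $0$. The first time, from the starting time on, at which the process is in $i$ is denoted by $\tau_i$.

**Lemma 2.1** ([10, Lemma 3.1 and Theorem 3.2(ii)]). *Under a randomized Markov policy $\pi$ the process does not explode. Among functions $\varphi$ that are absolutely continuous in $t$ and bounded by a multiple of $\omega$, the function $V_\pi$ is the only solution of*
$$\varphi'(t,i)+H_\varphi(t,i,\pi_t)=0\ \text{ a.e.},\qquad \varphi(T,i)=g(i),\qquad i\in S.$$

The cited theorem concerns deterministic policies, and we apply it to the one-action model whose data are averaged over $\pi$. The bound on $\varphi'$ required there follows from the equation. Null sets of times play no role, so we use Borel versions of measurable functions of $t$ without comment.

**Definition 2.1.** Two Markov policies are *equivalent* if their values at time $0$ agree at every state. We say that $\pi$ *randomizes at $i$* if $\pi_t(\cdot\mid i)$ is not a Dirac measure for a set of times of positive measure.

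**Remark 2.1.** A history-dependent policy can remember $x_0$, which would separate (1.1) into unrelated scalar equations. At the other extreme, equality of values at all times would force $H_{V_\pi}(t,i,f(t,i))=H_{V_\pi}(t,i,\pi_t)$ almost everywhere. This fails already for one state and two actions.

## 3. Preliminaries

In this section we recall the infinite-dimensional form of Lyapunov's theorem, and verify its hypothesis for exponentials and for time-dependent birth–death processes.

**Definition 3.1.** Let $J$ be a compact interval and $\mathcal F\subset L^1(J)$. For $\zeta\in L^\infty(J)$, write $\zeta\perp\mathcal F$ if $\int_J\zeta F\,dt=0$ for all $F\in\mathcal F$. The family $\mathcal F$ is *thin* if, for every $E\subset J$ with $|E|>0$, there is a nonzero $\zeta\perp\mathcal F$ vanishing off $E$. It is *total* if $\zeta\perp\mathcal F$ implies $\zeta=0$.

Part (ii) of the next lemma is the argument of [11].

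**Lemma 3.1.** (i) *Adding finitely many functions to a thin family leaves it thin.*

(ii) *Let $\mathcal F$ be thin, and let $\alpha\le0\le\beta$ be bounded measurable functions on a measurable set $D\subset J$. There are $\zeta_k\perp\mathcal F$, vanishing off $D$, such that $\zeta_k(t)\in\{\alpha(t),\beta(t)\}$ a.e. on $D$ and $\zeta_k\to0$ in the weak-star topology.*

(iii) *Suppose that for each $E\subset J$ with $|E|>0$ there are $t_1$ and $C$ such that $|E\cap(t_1,\infty)|>0$ and*
$$\sup_{t\in J,\ t\ge t_1}|F(t)|\le C\int_{E\cap(-\infty,t_1]}|F|\,dt\quad\text{for all }F\in\operatorname{span}\mathcal F. \tag{3.1}$$
*Then $\mathcal F$ is thin.*

*Proof.* (i) If $m$ functions are added, split $E$ into $m+1$ parts of positive measure and take a nonzero $\zeta\perp\mathcal F$ on each. Some nontrivial combination of these is orthogonal to the added functions.

(ii) Consider the functions $\zeta$ that vanish off $D$, lie between $\alpha$ and $\beta$ on $D$, and are orthogonal to $\mathcal F\cup\{1,t,\dots,t^k\}$. They form a nonempty, convex, weak-star compact set. Let $\zeta_k$ be an extreme point. If $\alpha+\delta\le\zeta_k\le\beta-\delta$ on a set of positive measure for some $\delta>0$, then (i) lets us perturb $\zeta_k$ in two opposite directions, which is impossible. The $\zeta_k$ are uniformly bounded and polynomials are dense in $L^1(J)$, so $\zeta_k\to0$ weak-star.

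(iii) By (3.1), the indicator of $E\cap(t_1,\infty)$ is not in the closure of $\operatorname{span}\mathcal F$ in $L^1(E)$. Apply the Hahn–Banach theorem. ∎

Call $\Sigma\subset[0,\infty)$ a *Müntz set* if it is countable and $\sum_{x\in\Sigma}(1+x)^{-1}<\infty$.

We use the following Remez-type inequality of Borwein and Erdélyi [2]. Let $0=\lambda_0<\lambda_1<\cdots$ satisfy $\sum_{k\ge1}1/\lambda_k<\infty$, and let $s>0$. There is a constant $C$, depending only on $(\lambda_k)$ and $s$, such that $\sup_{[0,y]}|P|\le C\sup_B|P|$ whenever $P\in\operatorname{span}\{x^{\lambda_k}\}$, $B\subset[y,1]$ and $|B|\ge s$. Estimates of this kind were applied to bang-bang control of the heat equation by Mizel and Seidman [15].

**Lemma 3.2.** *The family $\{e^{-xt}:x\in\Sigma\}$ is thin on $I$ if $\Sigma$ is a Müntz set, and total otherwise.*

*Proof.* Let $\Sigma$ be a Müntz set. Given $E$, choose $t_1$ so that both $E_1:=E\cap[0,t_1]$ and $E\setminus E_1$ have positive measure. Every $F$ in the span satisfies $|F|\le 2|E_1|^{-1}\int_{E_1}|F|$ on at least half of $E_1$. The image of that subset under $t\mapsto e^{-t}$ lies in $[e^{-t_1},1]$ and has measure at least $e^{-T}|E_1|/2$. The Remez-type inequality now gives (3.1).

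Conversely, if $\zeta\ne0$ is bounded, then $\hat\zeta(x):=\int_0^T\zeta(t)e^{-xt}dt$ is a nonzero entire function, bounded on the right half-plane. By the Blaschke condition, its zeros in $[0,\infty)$ form a Müntz set. ∎

From now on a randomized Markov policy $\pi$ is fixed. Put
$$\mathcal P_i:=\{t\mapsto\mathbb P^\pi_j(x_t=i):j\in S\},\qquad Qw(t,i):=\sum_jw(t,j)q(j\mid t,i,\pi_t).$$
For a bounded measurable function $z$ on $I\times S$, define its potential
$$Gz(t,j):=\mathbb E^\pi_{t,j}\int_t^Tz(s,x_s)\,ds.$$
By Lemma 2.1, $w=Gz$ is the only $\omega$-bounded solution of
$$w'+Qw+z=0\ \text{ a.e.},\qquad w(T,\cdot)=0. \tag{3.2}$$
We write $\zeta1_i$ for the function $\zeta(t)1_{\{j=i\}}$. Note that $G(\zeta1_i)(0,\cdot)=0$ if and only if $\zeta\perp\mathcal P_i$.

**Lemma 3.3.** *If $\zeta_k\to0$ weak-star in $L^\infty(I)$, then $\|G(\zeta_k1_i)\|\to0$.*

*Proof.* The functions $w_k:=G(\zeta_k1_i)$ are uniformly bounded and tend to $0$ pointwise. By (3.2), the $w_k(\cdot,i)$ have a common Lipschitz constant, so they tend to $0$ uniformly. The strong Markov property gives $w_k(t,j)=\mathbb E^\pi_{t,j}[w_k(\tau_i,i);\tau_i\le T]$ for every $j$. ∎

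We next obtain a substitute for Lemma 3.2 for time-dependent rates. Let $b_n(t)$ and $d_n(t)$ be measurable birth and death rates on $\{0,1,\dots\}$, with $d_0=0$.

**Assumption 3.1.** (i) $d_*:=\inf_{n\ge1,\,t\in I}d_n(t)>0$, and there is $p$ such that $b_n(t)+d_n(t)\le(n+2)^p$ for all $n$ and $t$.

(ii) There are $\varrho>1$, $n_0\ge 2$ and a positive nondecreasing sequence $(\theta_n)$ such that
$$d_n(t)-\varrho\, b_n(t)\ge\theta_n\quad(n\ge n_0,\ t\in I),\qquad \sum_{n\ge n_0}\frac{\log n}{\theta_n}<\infty .$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Fix $i\ge0$ and $J=[s,s']\subset I$. Consider a process on $\{i,i+1,\dots\}$ with rates $b_n,d_n$ at the states $n>i$. At $i$, let it jump up or be killed at arbitrary bounded measurable rates. Let $F_j(t)$ be the probability that it is in $i$ at time $t$ when started from $j$ at time $s$. Then $\{F_j:j\ge i\}$ is thin on $J$.*

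The proof balances decay at high states against the cost of observing low states. This idea comes from the control of parabolic equations [12], [16].

*Proof.* Denote the two rates at $i$ by $b_i$ and $d_i$. Enlarge $p$ so that the polynomial bound covers them, and enlarge $n_0$ so that $n_0>i$.

Let $(u_n(t))_{n\ge i}$ be a finite linear combination of the laws at time $t$ of processes started at time $s$ from various states. Thus $u_i$ is an arbitrary element of $\operatorname{span}\{F_j\}$, and we must prove (3.1) for it. With $u_{i-1}:=0$, the forward equations read
$$u_n'=b_{n-1}u_{n-1}-(b_n+d_n)u_n+d_{n+1}u_{n+1}. \tag{3.3}$$
Below, $C$ denotes constants independent of $u$ and $n$.

*Step 1 (decay at high states).* Fix $\xi\in(1,\varrho)$ and put $N(t):=\sum_k\xi^k|u_k(t)|$. The generator maps $\varrho^k$ to at most $C\varrho^k$. Hence $\sum_k\varrho^k|u_k(t)|$ is bounded on $J$, which justifies the summations below because the rates grow polynomially.

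By (3.3), almost everywhere,
$$|u_k|'\le b_{k-1}|u_{k-1}|-(b_k+d_k)|u_k|+d_{k+1}|u_{k+1}|.$$
Multiplying by $\xi^k$ and summing gives
$$N'\le(1-\xi^{-1})\sum_k(\xi b_k-d_k)\,\xi^k|u_k|.$$
Consequently $\tilde N(t):=e^{-c_0t}N(t)$ is nonincreasing for some $c_0\ge0$ independent of $u$. Moreover, with $\vartheta_n:=(1-\xi^{-1})\theta_n\le(n+2)^p$,
$$\tilde N'\le-\vartheta_n\tilde N+Cn^p\xi^n\max_{k<n}|u_k|\qquad(n\ge n_0). \tag{3.4}$$

*Step 2 (observation of low states).* For $n\ge n_0$, put
$$m:=2n,\qquad \Lambda:=3(m+2)^p,\qquad \ell_n:=\frac1{6\Lambda}.$$
Fix $E\subset J$ with $|E|>0$. Call an interval $J'\subset J$ of length $\ell_n$ *good* if $|E\cap J'|\ge\ell_n/2$. We claim that on a good interval
$$\max_{k<m}\sup_{J'}|u_k|\le n^{Cn}\int_{E\cap J'}|u_i|\,dt+2\sup_{J'}|u_m|. \tag{3.5}$$

The vector $\mathbf u:=(u_i,\dots,u_{m-1})$ satisfies $\mathbf u'=B\mathbf u+d_mu_me_{m-1}$. Here $e_{m-1}$ is the last unit vector, $B(t)$ is tridiagonal with $B_{k,k+1}=d_{k+1}$, and $\|B\|\le\Lambda$ in the maximum row-sum norm.

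Starting from the identity matrix at the left end of $J'$, solve
$$\Gamma'=W\Gamma-\Gamma B,\qquad W_{k,k+1}:=d_{k+1}\frac{\Gamma_{kk}}{\Gamma_{k+1,k+1}},$$
where all other entries of $W$ are zero. The choice of $W$ makes the right-hand side lower triangular whenever $\Gamma$ is. So this is a locally Lipschitz equation for lower triangular matrices with nonzero diagonal entries. As long as $\|\Gamma-\mathrm{Id}\|\le\frac12$, we have $\|W\|\le\Lambda$ and $\|\Gamma'\|\le3\Lambda$. The solution therefore exists on all of $J'$, with $\|\Gamma-\mathrm{Id}\|\le\frac12$ and $\|\Gamma^{-1}\|\le2$.

Put $(y_i,\dots,y_{m-1}):=\Gamma\mathbf u$ and $y_m:=u_m$. Then $y_i=\Gamma_{ii}u_i$, and
$$y_k'=\psi_ky_{k+1},\qquad d_*/3\le\psi_k(t)\le\Lambda\qquad(i\le k<m), \tag{3.6}$$
where $\psi_k=W_{k,k+1}$ for $k<m-1$ and $\psi_{m-1}=\Gamma_{m-1,m-1}d_m$.

Let $Y:=\max_{i\le l\le m}\sup_{J'}|y_l|$, and let $k$ be an index attaining the maximum. The left-hand side of (3.5) is at most $2Y$. So (3.5) holds if $k=m$ or $Y=0$.

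Otherwise, (3.6) shows that $y_k$ oscillates by at most $Y/6$, so $|y_k|\ge Y/2$ throughout $J'$. By (3.6) and downward induction, for $i\le l<k$ the interval $J'$ splits into at most $k-l\le m$ intervals on which $y_l$ is strictly monotone. Define
$$\delta_k:=\frac Y2,\qquad \delta_l:=\frac{d_*\ell_n}{24m^2}\,\delta_{l+1}\quad(i\le l<k).$$
Integrating $|y_l'|$ over the part of each such interval where $|y_l|<\delta_l$, we get
$$\big|\{t\in J':|y_l|<\delta_l,\ |y_{l+1}|\ge\delta_{l+1}\}\big|\le\frac{2m\delta_l}{(d_*/3)\delta_{l+1}}=\frac{\ell_n}{4m}.$$
Hence $|y_i|\ge\delta_i\ge n^{-Cn}Y$ outside a set of measure at most $\ell_n/4$. This bound therefore holds on a subset of $E\cap J'$ of measure at least $\ell_n/4$, and (3.5) follows.

*Step 3 (iteration).* By the Lebesgue density theorem, there is $[t_0,t_1]\subset J$ of length $h>0$ such that $|[t_0,t_1]\setminus E|\le h/8$ and $|E\cap(t_1,s']|>0$. By homogeneity, (3.1) will follow if we bound $\tilde N(t_1)$ independently of $u$ under the hypothesis
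$$\int_{E\cap[t_0,t_1]}|u_i|\,dt\le1.$$

Let $[t,t+\ell_n]\subset[t_0,t_1]$ be good. From (3.4), (3.5) and $|u_m|\le\xi^{-2n}N$,
$$\tilde N(t+\ell_n)\le e^{-\vartheta_n\ell_n}\tilde N(t)+C\ell_nn^p\xi^n\big(n^{Cn}+\xi^{-2n}\tilde N(t)\big).$$
We have $\vartheta_n\ge\vartheta_{n_0}>0$, and $e^{-\vartheta_n\ell_n}\le1-\vartheta_n\ell_n/2$ because $\vartheta_n\ell_n\le1$. So there are $M\ge1$ and $n_1$, independent of $u$, such that with $M_n:=n^{Mn}$,
$$n\ge n_1,\quad \tilde N(t)\ge M_n\quad\Longrightarrow\quad\tilde N(t+\ell_n)\le e^{-\vartheta_n\ell_n/4}\tilde N(t). \tag{3.7}$$
Since $\log(M_{n+1}/M_n)=O(\log n)$, Assumption 3.1(ii) allows us to increase $n_1$ until
$$\sum_{n\ge n_1}\frac{4\log(M_{n+1}/M_n)+1}{\vartheta_n}\le\frac h4. \tag{3.8}$$
In particular, $\ell_n\le h/4$ for $n\ge n_1$.

Suppose that $\tilde N(t_1)\ge M_{n_1}$. Lay intervals end to end, beginning at $t_0$. The interval beginning at $t$ has length $\ell_n$, where its index $n$ is determined by $M_n\le\tilde N(t)<M_{n+1}$. Stop when the next interval would pass $t_1$. The indices are nonincreasing and at least $n_1$. We thus obtain finitely many intervals, of total length at least $3h/4$.

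The intervals that are not good have total length at most $2|[t_0,t_1]\setminus E|\le h/4$. By (3.7), the good intervals of index $n$ have total length at most $4\vartheta_n^{-1}\log(M_{n+1}/M_n)+\ell_n$. By (3.8), all good intervals together have length at most $h/4$. This is a contradiction.

Hence $|u_i(t)|\le N(t)\le e^{c_0T}M_{n_1}$ for $t\ge t_1$, and Lemma 3.1(iii) completes the proof. ∎

## 4. The existence of equivalent deterministic Markov policies

We look for the value function of the deterministic policy in the form $V_\pi+w$ with $w(0,\cdot)=0$. For a bounded function $w$ that is continuous in $t$, put
$$\Delta_w(t,i,a):=H_{V_\pi+w}(t,i,a)-H_{V_\pi+w}(t,i,\pi_t),$$
$$\sigma_w(t,i):=\min\Big\{\sup_a\Delta_w(t,i,a),\ -\inf_a\Delta_w(t,i,a)\Big\}.$$
For each $i$, the function $\Delta_w(\cdot,i,\cdot)$ is bounded and has $\pi_t$-mean zero. Thus $\sigma_w\ge0$, and $\sigma_w$ is measurable by [1, Proposition 7.47]. At state $i$ we also have
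$$|\Delta_w-\Delta_v|\le4q^*(i)\|w-v\|,\qquad|\sigma_w-\sigma_v|\le4q^*(i)\|w-v\|. \tag{4.1}$$

Call a measurable set $D\subset I$ *flexible at $i$* if, for all bounded measurable $\alpha\le0\le\beta$ on $D$, there are $\zeta_k\perp\mathcal P_i$ vanishing off $D$ such that
$$\zeta_k\to0\ \text{weak-star},\qquad\operatorname*{ess\,sup}_{D}\ \min\{|\zeta_k-\alpha|,|\zeta_k-\beta|\}\to0.$$

**Proposition 4.1.** *Suppose that, for each state $i$ at which $\pi$ randomizes, there is a class $\mathcal D_i$ of sets flexible at $i$ with the following properties:*

(a) *$\mathcal D_i$ contains $\emptyset$ and is closed under finite unions;*

(b) *for every $w$ as above and every $\delta>0$, the set $\{t:\sigma_w(t,i)>\delta\}$ contains members of $\mathcal D_i$ of measure arbitrarily close to its own.*

*Then, for every $\varepsilon>0$, there is a deterministic Markov policy $f$ equivalent to $\pi$ with $\|V_f-V_\pi\|\le\varepsilon$.*

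The proof is an iteration of convex integration type. We keep a positive margin at every finite stage. This allows all potentials to be taken under the original policy $\pi$, although the actions change the transition rates.

*Proof.* Enumerate $S$ as $0,1,\dots$. We construct increasing sets $D_n\subset I\times S$ whose sections $D_n(i)$ belong to $\mathcal D_i$. These sections are empty if $i\ge n$ or if $\pi$ does not randomize at $i$.

We also construct measurable actions $a^\pm(t,i)$ on $D_n$, never changed once chosen, bounded functions $z_n$ vanishing off $D_n$, and numbers $\eta_n>0$. With $w_n:=Gz_n$, they will satisfy $w_n(0,\cdot)=0$ and
$$\Delta_{w_n}(t,i,a^-)+\eta_n\le z_n(t,i)\le\Delta_{w_n}(t,i,a^+)-\eta_n\quad\text{a.e. on }D_n. \tag{4.2}$$
Start with $D_0=\emptyset$, $z_0=0$ and $\eta_0=1$.

*Step 1 (induction).* For each $i\le n$ at which $\pi$ randomizes, let
$$O_n(i):=\{t:\sigma_{w_n}(t,i)>2^{-n}\}.$$
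Obtain $D_{n+1}(i)$ by adding to $D_n(i)$ a member of $\mathcal D_i$ contained in $O_n(i)$, chosen so that
$$|O_n(i)\setminus D_{n+1}(i)|\le2^{-n}. \tag{4.3}$$
On $D_{n+1}\setminus D_n$, choose measurable $a^\pm$ with $\pm\Delta_{w_n}(t,i,a^\pm)>2^{-n}$, by the Jankov–von Neumann theorem [1, Proposition 7.49].

Put $\eta:=\min\{\eta_n,2^{-n}\}$. Almost everywhere on $D_{n+1}$,
$$\alpha:=\Delta_{w_n}(t,i,a^-)+\eta-z_n\le0\le\Delta_{w_n}(t,i,a^+)-\eta-z_n=:\beta.$$
For each nonempty section $D_{n+1}(i)$, take the sequence $(\zeta^i_k)_k$ given by flexibility, and set
$$z_{n+1}:=z_n+\sum_{i\le n}\zeta_k^i1_i.$$
Then $w_{n+1}(0,\cdot)=0$. By Lemma 3.3 and (4.1), we can take $k$ so large that (4.2) holds at stage $n+1$ with $\eta_{n+1}:=\eta/2$, and also
$$\min_\pm\big|z_{n+1}(t,i)-\Delta_{w_{n+1}}(t,i,a^\pm)\big|\le2^{1-n}\quad\text{a.e. on }D_{n+1}, \tag{4.4}$$
$$\|w_{n+1}-w_n\|\le\varepsilon2^{-n-1},\qquad\Big|\int_0^Tz_l\,(z_{n+1}-z_n)(t,i)\,dt\Big|\le2^{-n}\quad(l\le n,\ i\in S). \tag{4.5}$$

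*Step 2 (convergence).* By (4.5), $w_n$ converges uniformly to a function $w$ with $\|w\|\le\varepsilon$ and $w(0,\cdot)=0$.

Fix $i$ and regard the $z_n(\cdot,i)$ as elements of $L^2(I)$. They are uniformly bounded by (4.1) and (4.2). For $m>n$, (4.5) gives
$$0\le\|z_m-z_n\|_2^2\le\|z_m\|_2^2-\|z_n\|_2^2+2^{2-n}.$$
This shows first that $\|z_n\|_2$ converges, and then that $z_n(\cdot,i)$ converges in $L^2(I)$ to some $z(\cdot,i)$. Passing to the limit in the integrated form of (3.2), we see that $w$ is absolutely continuous in $t$ and satisfies (3.2) with this $z$.

*Step 3 (choice of actions).* We claim that for every $i$ and almost every $t$ there is $a\in A(t,i)$ with
$$\Delta_w(t,i,a)=z(t,i). \tag{4.6}$$
On $\bigcup_nD_n$, one of $a^\pm$ has this property, by (4.4).

Elsewhere $z=0$. If $\pi$ does not randomize at $i$, take the action used by $\pi$. If it does, then (4.3), the Borel–Cantelli lemma and (4.1) give $\sigma_w(t,i)=0$ for almost every $t\notin\bigcup_nD_n(i)$. At such a time, $\Delta_w(t,i,\cdot)$ does not change sign and has $\pi_t$-mean zero, so it vanishes at some action. This proves the claim.

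By the selection theorem, there is a deterministic Markov policy $f$ satisfying (4.6) almost everywhere. For $\varphi:=V_\pi+w$ we then have, almost everywhere,
$$\varphi'(t,i)+H_\varphi(t,i,f(t,i))=\varphi'(t,i)+H_\varphi(t,i,\pi_t)+z(t,i)=0.$$
Since $\varphi(T,\cdot)=g$, Lemma 2.1 gives $\varphi=V_f$. ∎

We can now state the general criterion.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\pi$ be a randomized Markov policy.*

(i) *If $\mathcal P_i$ is thin for every state $i$ at which $\pi$ randomizes, then $\pi$ is equivalent to a deterministic Markov policy.*

(ii) *Suppose that $\mathcal P_i$ is not thin for some $i$. Then there is a model with two actions and bounded rewards, and with rates $q(j\mid t,k,\pi_t)$ under both actions, in which the equal mixture of the actions has no equivalent deterministic Markov policy.*

(iii) *Suppose that $\mathcal P_i$ is total and that $A(t,j)$ is a singleton for all $t$ and all $j\ne i$. If a Markov policy $\tilde\pi$ is equivalent to $\pi$, then $V_{\tilde\pi}=V_\pi$ on $I\times S$, and $\Delta_0(t,i,\tilde\pi_t)=0$ for almost every $t$.*

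*Proof of Theorem 4.1(i).* By Lemma 3.1(ii), every measurable set is flexible at each state in question. Apply Proposition 4.1 with $\mathcal D_i$ the class of all measurable sets. ∎

*Proof of Theorem 4.1(ii).* Choose $E$ with $|E|>0$ that supports no nonzero $\zeta\perp\mathcal P_i$. Take $A=\{0,1\}$, $g=0$ and $r(t,k,a)=a1_E(t)1_{\{k=i\}}$. A deterministic policy $f$ is equivalent to the equal mixture only if $(f(\cdot,i)-\frac12)1_E\perp\mathcal P_i$. The choice of $E$ excludes this. ∎

*Proof of Theorem 4.1(iii).* By Lemma 2.1, $w:=V_{\tilde\pi}-V_\pi$ solves (3.2) with $z=\zeta1_i$, where
$$\zeta(t):=H_{V_{\tilde\pi}}(t,i,\tilde\pi_t)-H_{V_{\tilde\pi}}(t,i,\pi_t)$$
is bounded. So $w=G(\zeta1_i)$. Equivalence means $\zeta\perp\mathcal P_i$, whence $\zeta=0$ and $w=0$. ∎

Suppose next that the induced rates $q_{jk}:=q(k\mid t,j,\pi_t)$ do not depend on $t$. This is the case for a stationary policy in a model with time-independent rates. The rewards may still depend on time. We then regard the process as defined for all $t\ge0$. A birth–death process of this kind *comes down from infinity* if $\sup_j\mathbb E^\pi_j\tau_0<\infty$.

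**Theorem 4.2.** *Let Assumption 2.1 hold, and suppose that the rates induced by $\pi$ are time-independent.*

(i) *If these rates are bounded, then each $\mathcal P_i$ either spans a finite-dimensional space or is total.*

(ii) *Suppose that $m_jq_{jk}=m_kq_{kj}$ for some positive weights $m_j$. Let $e^{-tL}$ be the self-adjoint transition semigroup on $\ell^2(m)$, and let $\nu_i$ be the spectral measure of $L$ at the vector $1_i$. Then $\mathcal P_i$ is thin if $\operatorname{supp}\nu_i$ is a Müntz set, and total otherwise.*

(iii) *Suppose that the process is an irreducible birth–death process on $\{0,1,\dots\}$. If it comes down from infinity, every $\mathcal P_i$ is thin. Otherwise every $\mathcal P_i$ is total.*

*Proof of Theorem 4.2(i).* Here $Q$ is a bounded operator on $\ell^\infty(S)$, and $\zeta\perp\mathcal P_i$ means $\hat\zeta(-Q)1_i=0$. If $\zeta\ne0$, write $\hat\zeta=Ph$, where $P$ is a nonzero polynomial and $h$ is entire with no zeros on the compact spectrum of $-Q$. Then $h(-Q)$ is invertible, so $P(-Q)1_i=0$. Thus all members $F$ of $\mathcal P_i$ solve the linear differential equation $P(-d/dt)F=0$. ∎

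*Proof of Theorem 4.2(ii).* We have $\mathbb P_j^\pi(x_t=i)=(e^{-tL}1_i)(j)$. So $\zeta\perp\mathcal P_i$ if and only if $\hat\zeta(L)1_i=0$, that is, if and only if the continuous function $\hat\zeta$ vanishes on $\operatorname{supp}\nu_i$. Apply Lemma 3.2. ∎

*Proof of Theorem 4.2(iii).* The process is reversible. By the forward equations, $1_k$ lies in the domain of $L$, and
$$-L1_k=q_{k+1,k}1_{k+1}+q_{kk}1_k+q_{k-1,k}1_{k-1},$$
where the last term is absent for $k=0$. Hence $1_k=P_k(L)1_0$ for a polynomial $P_k$ of degree $k$.

It follows that $\nu_k=P_k^2\,\nu_0$, so the supports of $\nu_k$ and $\nu_0$ differ by a finite set. It also follows that $L$ is unitarily equivalent to multiplication by $x$ on $L^2(\nu_0)$. The supports are therefore Müntz sets exactly when $(1+L)^{-1}$ has finite trace, that is, when
$$\sum_kR(k,k)<\infty,\qquad R(j,k):=\int_0^\infty e^{-t}\,\mathbb P^\pi_j(x_t=k)\,dt. \tag{4.7}$$

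It remains to identify (4.7) with coming down from infinity. This is closely related to the eigentime identity [13]; we give a direct argument based on the relation $R(j,k)=\mathbb E^\pi_j[e^{-\tau_k}]R(k,k)$.

From a state $j\ge k$ we have $\tau_k\le\tau_0$. Since $\sum_kR(j,k)=1$, Jensen's inequality gives
$$\sum_{k\le j}R(k,k)\le\frac1{\mathbb E^\pi_je^{-\tau_0}}\le\exp(\mathbb E^\pi_j\tau_0).$$
So coming down from infinity implies (4.7).

Conversely, assume (4.7) and choose $n$ with $\sum_{k>n}R(k,k)\le\frac12$. For $j>n$, nonexplosion gives
$$1-\mathbb E^\pi_je^{-\tau_n}=\mathbb E^\pi_j\int_0^{\tau_n}e^{-t}dt\le\sum_{k>n}R(j,k)\le\tfrac12.$$
Hence $\inf_j\mathbb E^\pi_je^{-\tau_0}\ge\frac12\mathbb E^\pi_ne^{-\tau_0}>0$. Therefore $\inf_j\mathbb P^\pi_j(\tau_0\le t)>0$ for some $t$, and the Markov property yields $\sup_j\mathbb E^\pi_j\tau_0<\infty$. ∎

Theorems 4.1 and 4.2(iii) combine as follows.

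**Corollary 4.1.** *Let Assumption 2.1 hold, and suppose that $\pi$ induces a time-homogeneous irreducible birth–death process.*

(i) *If the process comes down from infinity, then $\pi$ is equivalent to a deterministic Markov policy.*

(ii) *Suppose that only one state $i$ offers a choice of actions. Suppose also that, on a set of times of positive measure, no action satisfies $\Delta_0(t,i,a)=0$. Then $\pi$ is equivalent to a deterministic Markov policy if and only if the process comes down from infinity.*

We turn to time-dependent rates.

**Theorem 4.3.** *Let Assumption 2.1 hold, with $S=\{0,1,\dots\}$ and $q(j\mid t,i,a)=0$ for $|i-j|>1$. Suppose that the birth and death rates induced by $\pi$ satisfy Assumption 3.1. Then $\pi$ is equivalent to a deterministic Markov policy in each of the following cases.*

(i) *We have $b_{i-1}\equiv0$ for every state $i\ge1$ at which $\pi$ randomizes. This includes every policy of a pure death model, and every policy that randomizes only at $0$.*

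(ii) *The action sets do not depend on $t$; the functions $r(t,i,a)$ and $q(j\mid t,i,a)$ are continuous in $t$; and the functions $r(t,i,\pi_t)$ and $q(j\mid t,i,\pi_t)$ are continuous at almost every $t$.*

*Proof of Theorem 4.3(i).* Let $\pi$ randomize at $i$. The process cannot reach $i$ from below. So the nonzero members of $\mathcal P_i$ are among the functions of Theorem 3.1, with $J=I$ and with a death at $i$ regarded as killing. Thus $\mathcal P_i$ is thin, and Theorem 4.1(i) applies. ∎

*Proof of Theorem 4.3(ii).* Let $\mathcal D_i$ consist of all finite unions of compact intervals. Suppose that $\sigma_w(t,i)>\delta$ and that the averaged data at $i$ are continuous at $t$. There are actions $a^\pm$ with $\pm\Delta_w(t,i,a^\pm)>\delta$, and these inequalities persist near $t$. So $\{t:\sigma_w(t,i)>\delta\}$ differs from its interior by a null set. This verifies condition (b) of Proposition 4.1.

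Finite disjoint unions of flexible sets are flexible. It therefore suffices to show that each interval $D=[s,s']$ is flexible at $i$. Consider on $D$ the family
$$\mathcal G:=\{t\mapsto\mathbb P^\pi_{s,j}(\tau_i\le t):j\in S\}.$$
Its members with $j\ge i$ are the functions of Theorem 3.1 with both rates at $i$ equal to zero. Only finitely many other members remain, so $\mathcal G$ is thin by Lemma 3.1(i).

Given $\alpha\le0\le\beta$, take $\chi_k\perp\mathcal G$ from Lemma 3.1(ii), and extend it by zero to $I$. Let $v_k$ be the potential of $\chi_k1_i$ for the process in which $i$ is made absorbing. Then $v_k(t,\cdot)=0$ for $t\ge s'$. By orthogonality $v_k(s,\cdot)=0$, and so $v_k(t,\cdot)=0$ for $t\le s$ by the Markov property. Lemma 3.3, applied to the absorbed process, gives $\|v_k\|\to0$.

For the original process, $v_k$ solves (3.2) with $z=\zeta_k1_i$, where
$$\zeta_k(t):=\chi_k(t)-Qv_k(t,i).$$
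Hence $v_k=G(\zeta_k1_i)$, and $\zeta_k\perp\mathcal P_i$ because $v_k(0,\cdot)=0$. Moreover, $\zeta_k$ vanishes off $D$, and $\|\zeta_k-\chi_k\|\le2q^*(i)\|v_k\|\to0$. So $D$ is flexible, and Proposition 4.1 applies. ∎

**Remark 4.1.** The summability condition in Assumption 3.1 is sharp up to the factor $\log n$. Let $(\theta_n)$ be positive, nondecreasing and polynomially bounded, with $\sum1/\theta_n=\infty$. Take $b_n=\theta_n$, and $d_n=3\theta_n$ for $n\ge1$. The rest of Assumption 3.1 holds with $\varrho=2$, and Assumption 2.1 holds for bounded rewards with $\omega(n)=2^n$ and $\bar\omega(n)=3^n$. However,
$$\mathbb E_j\tau_0\ge\sum_{n=1}^j\frac1{b_n+d_n}\to\infty. \tag{4.8}$$
So $\mathcal P_0$ is total, and the model of Theorem 4.1(ii) with $i=0$ and $E=I$ violates the conclusion of Theorem 4.3.

We do not know whether the logarithm can be removed for time-dependent rates, or whether Theorem 4.3(ii) extends to all measurable policies.

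## 5. An example

We add a competition term to the system of [10, Example 5.1].

**Example 5.1.** (A controlled population with competition.) Let $S=\{0,1,\dots\}$, $\kappa\ge0$ and $\gamma>0$. In state $i$ the controller chooses $a=(a_1,a_2)\in A_1(i)\times A_2(i)$, where $A_2(0)=\{0\}$. The only jumps have rates
$$q(i+1\mid t,i,a)=\lambda(t)\max\{i,1\}+a_1\qquad(i\ge0),$$
$$q(i-1\mid t,i,a)=\mu(t)i+\kappa i^\gamma+a_2\qquad(i\ge1).$$
The case $\kappa=0$ is the system of [10], and $\kappa>0$, $\gamma=2$ gives logistic competition. We impose the following conditions, for some $M\ge1$.

(C1) The functions $\lambda$ and $\mu$ are continuous and nonnegative on $I$.

(C2) The action sets are nonempty and closed, with $A_1(i)\subset[-i\min\lambda,\,M(1+i)]$ and $A_2(i)\subset[-i\min\mu,\,M(1+i)]$.

(C3) The reward rate is Borel and continuous in $t$, and $|r(t,i,a)|+|g(i)|\le M(1+i)^M$.

**Proposition 5.1.** *Assume (C1)–(C3).*

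(i) *Let $\kappa>0$ and $\gamma>1$. Every randomized Markov policy whose averaged reward and transition rates are continuous at almost every time is equivalent to a deterministic Markov policy. This applies in particular to every randomized stationary policy.*

(ii) *Let $\kappa=0$ or $\gamma\le1$, and let $\lambda$ and $\mu$ be positive constants. Take $A_1(0)=\{0,1\}$, all other action sets equal to $\{0\}$, $r=0$ and $g(i)=1_{\{i=0\}}$. Then the equal mixture of the two actions at $0$ is not equivalent to any deterministic Markov policy, for any horizon $T>0$.*

*Proof of Proposition 5.1(i).* Birth rates grow at most linearly, and deaths decrease every increasing function. Hence Assumption 2.1 holds for all $\kappa$ and $\gamma$, with $\omega(i)=(1+i)^M$ and $\bar\omega(i)=(1+i)^{M+\gamma+1}$.

Now let $\kappa>0$ and $\gamma>1$. Under every policy, $d_n(t)\ge\kappa n^\gamma$ for $n\ge1$, and $d_n(t)-2b_n(t)\ge\kappa n^\gamma/2$ for large $n$. So Assumption 3.1 holds, and Theorem 4.3(ii) applies. For a stationary policy, the averaged data are continuous by dominated convergence. ∎

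*Proof of Proposition 5.1(ii).* Under the mixture $\pi$ the process is irreducible and its rates grow at most linearly. By (4.8), it does not come down from infinity. On the other hand,
$$\Delta_0(t,0,a)=(a_1-\tfrac12)\big(V_\pi(t,1)-V_\pi(t,0)\big).$$
The second factor is continuous and equals $-1$ at $t=T$. So neither action makes $\Delta_0(t,0,\cdot)$ vanish for $t$ near $T$, and Corollary 4.1(ii) applies. ∎

**Remark 5.1.** In Proposition 5.1(ii), the controller regulates immigration into an empty habitat, and $V_\pi(0,i)$ is the probability that the habitat is empty at time $T$. Without superlinear competition, no on–off schedule reproduces the effect of half-rate control for all initial population sizes. With $\kappa>0$ and $\gamma>1$, part (i) provides such a schedule, however small $\kappa$ and $T$ may be.
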